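# Efficient linear prediction in stationary $\mathrm L^2$-differentiable families

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary models in which a linear predictor of the next observation attains the Cramér-Rao bound for prediction, for all large sample sizes, are determined. The parameter may enter the model in any $\mathrm L^2$-differentiable way that moves the mean, and ergodicity is not assumed. If all moments are finite and the process, centered at its long-run average, is completely nondeterministic, there are exactly two types of such models. Either the observations are exchangeable and the parameter tilts their random directing measure exponentially, or they form a variance-mean mixture of a Gaussian process. These models are in general not exponential families. The sample mean is efficient only for the first type, and this requires no condition of nondeterminism. A model built on discrete Gaussian distributions shows that this condition cannot be removed for general linear predictors.

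## 1. Introduction

Let $(X_j,j\in\mathbb Z)$ be a real, strictly stationary process with distribution $\mathrm P_\theta$, where $\theta$ belongs to an open interval $\Theta$. Under squared error, forecasting $X_{n+1}$ with a function $p_n$ of $X_1,\dots,X_n$ amounts to predicting
$$g_n(X,\theta)=\mathrm E_\theta[X_{n+1}\mid X_1,\dots,X_n].$$
Suppose the distributions of $(X_1,\dots,X_n)$ form an $\mathrm L^2$-differentiable family, with derivative $\dot L_{n,\theta}$ and Fisher information $I_n(\theta)>0$. The quadratic error of prediction then satisfies
$$\mathrm E_\theta(p_n-g_n)^2\geqslant \frac{\big(\mathrm E_\theta(p_n-g_n)\dot L_{n,\theta}\big)^2}{I_n(\theta)}.$$
For unbiased predictors, and under further regularity conditions, the numerator equals $(\mathrm E_\theta\partial_\theta g_n)^2$ (Yatracos (1992), Miyata (2001), Nayak (2002), Onzon (2013a)). An unbiased predictor is *efficient* if equality holds for all $\theta$, that is, if there are real numbers $\beta_n(\theta)$ such that
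$$p_n-g_n(X,\theta)=\beta_n(\theta)\dot L_{n,\theta},\qquad \mathrm P_\theta\text{-a.s.}\tag{1.1}$$

Efficient estimators exist only in exponential families (Wijsman (1973), Müller-Funk, Pukelsheim and Witting (1989)). For prediction, Onzon (2013a), following Bosq and Blanke (2007) and Onzon (2011), obtains likelihood ratios of the wider form
$$\exp\{A(\theta)p(x)-B(x,\theta)\},\qquad \partial_\theta B(x,\theta)=\dot A(\theta)g(x,\theta).\tag{1.2}$$
As long as $g$ is free this hardly restricts the model, since $p$ is always efficient for $g=p-\dot L_\theta$. In forecasting $g$ is not free. It is determined by the distribution of $n+1$ observations, so that (1.1) ties each sample size to the next one. We ask which stationary models solve this infinite system of equations when the predictors are linear.

Two types of solutions are described in Section 2. In the first, the $X_j$ are i.i.d. given a random probability measure $F$, with distribution proportional to
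$$e^{\eta(\theta)x}F(dx).$$
In the second,
$$X_j=\xi+\eta(\theta)V+\sqrt V\,G_j,$$
where $G$ is a stationary Gaussian process independent of $(\xi,V)$. The distributions of $F$, $(\xi,V)$ and $G$ do not depend on $\theta$. Our main result, Theorem 4.1, is that there is no other solution when the moments are finite, the mean has a nonzero derivative and the centered process is completely nondeterministic. In particular exchangeability, or conditional normality, is a consequence of efficiency. Section 3 derives the conditional moments of each $\mathrm P_\theta$ from (1.1). Section 4 finds how the mixing distribution depends on $\theta$ by solving a transport equation, and then examines the assumptions.

Besides (1.2), the closest results known to us concern estimation. Kagan, Linnik and Rao (1965) characterize the normal law by the optimality of the sample mean in an i.i.d. location model. Ibarrola and Pérez-Palomares (2007) deduce normality of certain processes from the sufficiency of the best linear unbiased estimator. Kagan (2019) characterizes i.i.d. exponential families by the asymptotic efficiency of $U$-statistics. Here neither independence nor a location structure is assumed, and the mean need not be consistently estimable. Diaconis and Ylvisaker (1979) and Bryc (2001) study models in which the regression $g_n$ is linear, whereas in our models it is usually not. The asymptotic version of efficient prediction is treated in Onzon (2013b).

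The known results on $\mathrm L^2$-differentiability and transport equations that we need are stated in the Appendices.

## 2. Two types of models with efficient linear predictors

A *window* is a nonempty finite interval $J$ of $\mathbb Z$, and $X_J=(X_j,j\in J)$. A prime denotes transposition and a dot denotes differentiation. A *contrast* is a finite linear combination of the $X_j$ whose coefficients sum to zero. Linear predictors may include a constant term.

Let $R$ be an autocorrelation function such that all the matrices $R_J=(R(i-j))_{i,j\in J}$ are invertible. We call $R$ *white* if $R(j)=0$ for $j\neq0$. We set
$$T_J=\mathbf 1'R_J^{-1}X_J,\qquad w_J=\mathbf 1'R_J^{-1}\mathbf 1.$$
With $J=[1,n]$ and $r=(R(n+1-j))_{j\in J}$, the best linear unbiased predictor associated with $R$ is
$$p_n^R=r'R_J^{-1}X_J+s_n\frac{T_J}{w_J},\qquad s_n=1-r'R_J^{-1}\mathbf 1.$$
It is the sample mean when $R$ is white.

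**Definition 2.1.** Let $\eta:\Theta\to\mathbb R$ be differentiable, with $\dot\eta$ nowhere zero and $0\in\eta(\Theta)$.

1. Let $F$ be a random probability measure such that, almost surely, $\Psi(t)=\log\int e^{tx}F(dx)$ is finite on $\eta(\Theta)$. The model is of *type E* if, given $F$, the $X_j$ are i.i.d. with distribution $e^{\eta(\theta)x-\Psi(\eta(\theta))}F(dx)$. In this case $R$ is taken to be white.
2. Let $(\xi,V)$ be a random element of $\mathbb R\times[0,\infty)$, and $G$ an independent centered stationary Gaussian process with autocovariance $R$. The model is of *type G* if $X$ has the distribution of $(\xi+\eta(\theta)V+\sqrt VG_j)_j$. In this case we set $\Psi(t)=\xi t+Vt^2/2$.

The distributions of $F$, $(\xi,V)$ and $G$ are required not to depend on $\theta$.

The marginals of type G are the normal variance-mean mixtures of Barndorff-Nielsen, Kent and Sørensen (1982), with a random location.

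**Proposition 2.1.** *Consider a model of type E or G such that $\theta\mapsto\mathrm E_\theta|X_0|^3$ is locally bounded. Then for all $n$ the distributions of $(X_1,\dots,X_n)$ form an $\mathrm L^2$-differentiable family, and $p_n^R$ satisfies (1.1).*

*Proof.* By the chain rule we may take $\eta$ as the parameter. Let $\Lambda$ denote $F$ or $(\xi,V)$, and let $J=[1,n]$. For both types, the likelihood ratio of $(\Lambda,X_J)$ with respect to $\eta=0$ is
$$\exp\{\eta T_J-w_J\Psi(\eta)\}.$$
The corresponding Fisher information is $w_J\mathrm E\ddot\Psi(\eta)$. It is continuous by uniform integrability, since $\ddot\Psi(\eta)^{3/2}\leqslant\mathrm E_\eta[|X_0|^3\mid\Lambda]$. Proposition A.2 gives $\mathrm L^2$-differentiability, with
$$\dot L_{n,\eta}=\mathrm E_\eta[T_J-w_J\dot\Psi(\eta)\mid X_J].$$
Moreover $\mathrm E_\eta[X_{n+1}\mid\Lambda,X_J]=r'R_J^{-1}X_J+s_n\dot\Psi(\eta)$. Hence $p_n^R-g_n=(s_n/w_J)\dot L_{n,\eta}$. ∎

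*Remark 2.1.* Type E contains the random intercept models with canonical link, such as the logistic and Poisson ones, with an arbitrary distribution of the random effect. They need not be exponential families. For instance let $X_j=\theta+\xi+G_j$, with $G$ white and $\xi$ uniform on $\{-1,1\}$. Then
$$g_n=\theta+\tanh\big(n(\bar X_n-\theta)\big),\qquad \dot L_{n,\theta}=n(\bar X_n-g_n).$$
As $\theta$ varies these derivatives span a space of infinite dimension. Thus the extension (1.2) of exponential families is needed in forecasting.

## 3. Consequences of efficiency in stationary families

We work on $\mathbb R^{\mathbb Z}$ and denote by $\mathcal I$ the $\sigma$-field of shift-invariant events. Let $\mu=\lim\bar X_n=\mathrm E_\theta[X_0\mid\mathcal I]$ and
$$W_j=X_j-\mu,\qquad m(\theta)=\mathrm E_\theta X_0,\qquad v(\theta)=\mathrm E_\theta W_0^2.$$
For $J\subset\mathbb Z$, let $H_J$ be the closed span of $(W_j,j\in J)$ in $\mathrm L^2(\mathrm P_\theta)$, and $\Pi_J$ the orthogonal projection on $H_J$. For a window $J$, let $\mathcal P_J$ be the set of Borel functions of $X_J$ with at most polynomial growth. We often use that the Cesàro means of $(W_j)$ tend to $0$ in $\mathrm L^2$, in both directions of time.

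**Assumption 3.1.** The distributions $\mathrm P_\theta$ are stationary and the following conditions hold.

1. For all $n$, the family of distributions of $(X_1,\dots,X_n)$ is $\mathrm L^2$-differentiable on $\Theta$.
2. For all $k$, the function $\theta\mapsto\mathrm E_\theta|X_0|^k$ is locally bounded.
3. For all $\theta$, $\dot m(\theta)\neq0$.
4. For all $\theta$, the $W_j$ are linearly independent in $\mathrm L^2(\mathrm P_\theta)$.

By Proposition A.1, $\theta\mapsto\mathrm E_\theta h$ is differentiable for all $h\in\mathcal P_J$, and condition 3 implies $I_n(\theta)>0$.

From now on $R$ is the autocorrelation function of $W$, and $\alpha_n\in(-1,1)$ are its partial autocorrelations. For $n\geqslant0$ we set
$$\varepsilon_{j,n}=W_j-\Pi_{[j-n,j-1]}W_j,\qquad \mathrm E_\theta\varepsilon_{j,n}^2=v\sigma_n^2.$$
The coefficients of $\varepsilon_{j,n}$ sum to $s_n$, and the Durbin-Levinson recursion gives
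$$\sigma_n^2=\prod_{i=1}^n(1-\alpha_i^2),\qquad s_n=\prod_{i=1}^n(1-\alpha_i)>0.\tag{3.1}$$
The variable $Z_J=T_J-w_J\mu$ is the element of $H_J$ such that $\mathrm E_\theta Z_JW_i=v$ for all $i\in J$. Hence $Z_{[j-n,j]}-Z_{[j-n,j-1]}$ is a multiple of $\varepsilon_{j,n}$, and taking the inner product with $\varepsilon_{j,n}$ yields
$$Z_{[j-n,j]}-Z_{[j-n,j-1]}=\lambda_n\varepsilon_{j,n},\qquad\lambda_n=s_n/\sigma_n^2.\tag{3.2}$$

Throughout this section we suppose that Assumption 3.1 holds and that, for all $n\geqslant n_0$, there is an efficient predictor $p_n=a_{n,0}+\sum_{j=1}^na_{n,j}X_j$.

**Lemma 3.1.** *The function $R$ does not depend on $\theta$, and $p_n=p_n^R$ for $n\geqslant n_0$. For every window $J$ and every $h\in\mathcal P_J$,*
$$\Pi_{\mathbb Z}h\in H_J\qquad\text{and}\qquad\partial_\theta\mathrm E_\theta h=\frac{\dot m(\theta)}{v(\theta)}\,\mathrm E_\theta hZ_J.$$

*Proof.* Since $m$ is not constant, unbiasedness gives $a_{n,0}=0$ and $\sum_{j\geqslant1}a_{n,j}=1$. For a window $K=[l,l+n-1]$ with $n\geqslant n_0$, consider the contrast
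$$e_K=\sum_{j=1}^na_{n,j}X_{l+j-1}-X_{l+n}.$$
From (1.1), stationarity and Proposition A.1,
$$\mathrm E_\theta he_K=\beta_n(\theta)\,\partial_\theta\mathrm E_\theta h,\qquad h\in\mathcal P_K.\tag{3.3}$$
Taking $h=X_i$, and using that $\mu$ is orthogonal to $H_{\mathbb Z}$, we obtain
$$\mathrm E_\theta W_ie_K=\beta_n(\theta)\dot m(\theta),\qquad i\in K.\tag{3.4}$$
Thus $e_K$ is orthogonal to the contrasts in $X_K$. This property determines $e_K$ and characterizes the best linear unbiased predictor.

Equivalently, $-e_K$ is the error of the best linear prediction of the increment $X_{l+n}-X_{l+n-1}$ from the $n-1$ preceding increments. Its coefficients do not depend on $\theta$. Running the Durbin-Levinson recursion backwards, we see that the autocorrelations of the increments do not depend on $\theta$. These determine $(1-R(j))/(1-R(1))$ for all $j$. Since $R$ has Cesàro limit $0$, they determine $R$.

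We prove that $a_{n,1}\neq0$ for infinitely many $n$. Otherwise, by uniqueness, $e_{[1-n,0]}$ is the same contrast $e$ for all large $n$. By (3.4), $\mathrm E_\theta W_ie$ has the same value for all $i\leqslant0$, and Cesàro averaging shows that this value is $0$. Hence $-e=\varepsilon_{1,n}$ for large $n$, which contradicts $s_n>0$.

Now fix $\theta$, a window $J$ of length at least $n_0$, and $h\in\mathcal P_J$. Since $w_J>0$, there are $c\in\mathbb R^J$ and $d\in\mathbb R$ such that
$$vR_Jc+d\mathbf 1=\mathrm E_\theta hW_J,\qquad \dot m\,\mathbf 1'c=\partial_\theta\mathrm E_\theta h.$$
Let $h_0=h-c'X_J$ and $u_j=\mathrm E_\theta h_0W_j-d$. Then $u_j=0$ on $J$, and the expectation of $h_0$ has derivative zero at $\theta$. By (3.3),
$$\sum_{j=1}^na_{n,j}u_{l+j-1}=u_{l+n}\qquad\text{whenever }[l,l+n-1]\supset J.$$
Taking $l=\min J$ we obtain successively $u_j=0$ for all $j>\max J$. If $l<\min J$ and $u_j=0$ for all $j>l$, a large $n$ with $a_{n,1}\neq0$ gives $u_l=0$. Hence $u_j=0$ for all $j$, and Cesàro averaging gives $d=0$.

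Therefore $\Pi_{\mathbb Z}h=c'W_J$ and $\mathrm E_\theta hZ_J=v\mathbf 1'c$, which proves both assertions for $J$. A shorter window is the intersection of two windows of length at least $n_0$. The assertions for it follow, because the expansion of $\Pi_{\mathbb Z}h$ in the $W_j$ is unique. ∎

The function $v=\mathrm E_\theta(X_1-X_0)^2/(2-2R(1))$ is continuous and positive, and $m$ is strictly monotone. We fix $\theta_0\in\Theta$ and set
$$\eta(\theta)=\int_{m(\theta_0)}^{m(\theta)}\frac{dx}{v(m^{-1}(x))},$$
so that $\dot\eta=\dot m/v\neq0$. Indexing the model by $\eta$, we have
$$\partial_\eta\mathrm E_\eta h=\mathrm E_\eta hZ_J,\qquad h\in\mathcal P_J.\tag{3.5}$$
The right hand side is locally bounded, so (3.5) may be integrated.

**Assumption 3.2.** For all $\theta$, $H_{(-\infty,0]}\cap H_{[1,\infty)}=\{0\}$.

*Remark 3.1.* This is the *complete nondeterminism* of Sarason (1978). It holds when $W$ has a spectral density $f$ with $1/f$ integrable (Inoue, Kasahara and Pourahmadi (2016), Theorem 3.5 and Corollary 3.6). It thus covers the correlations of invertible ARMA processes and of their fractional versions with memory parameter in $(-1/2,1/2)$. It implies that $W_1\notin H_{(-\infty,0]}$. Hence $\sigma^2=\lim\sigma_n^2>0$, and $\alpha_n\to0$ by (3.1).

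Let $\mathcal G_J$ be the $\sigma$-field generated by $X_J$ and $\mathcal I$. Recall that, up to null sets, $\mathcal I$ is contained in the $\sigma$-field generated by any half-line of observations.

**Lemma 3.2.** *Suppose Assumption 3.2 holds. If $J$ is a window, a half-line or the empty set, then $\mathrm E_\eta[y\mid\mathcal G_J]=\Pi_Jy$ for all $y\in H_{\mathbb Z}$.*

*Proof.* The elements of $H_J$ are $\mathcal G_J$-measurable, so it suffices to prove that $\Pi_{\mathbb Z}$ maps $\mathrm L^2(\mathcal G_J)$ into $H_J$. For the empty set this is the definition of $W$. For a half-line it follows from Lemma 3.1 by density. For $J=[i,j]$, the image is therefore contained in $H_{(-\infty,j]}\cap H_{[i,\infty)}$.

This intersection is $H_J$, as in Theorem 3.1 of Inoue, Kasahara and Pourahmadi (2016). Indeed $H_{[i,\infty)}=H_J+H_{[j+1,\infty)}$, because $H_J$ has finite dimension, and $H_{[j+1,\infty)}\cap H_{(-\infty,j]}=\{0\}$. ∎

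We set $\varepsilon_j=W_j-\Pi_{(-\infty,j-1]}W_j$ and $\mathcal G_-=\mathcal G_{(-\infty,0]}$. By Lemma 3.2 and martingale convergence, $\varepsilon_{j,n}\to\varepsilon_j$ in $\mathrm L^p$ for every finite $p$. We shall prove by induction the following property.

$(C_k)$ For all $\eta$ and all $b\leqslant k$, the variable $\mathrm E_\eta[\varepsilon_1^b\mid\mathcal G_-]$ is $\mathcal I$-measurable.

This property concerns the infinite past, while (3.5) only applies to windows. The next lemma connects the two.

**Lemma 3.3.** *Suppose Assumption 3.2 and $(C_k)$ hold. For $b\leqslant k$, let $\sigma^2\kappa_b$ be the conditional cumulant of order $b$ of $\varepsilon_1$ given $\mathcal G_-$.*

1. *For all $j$, all $n\geqslant0$ and $b\leqslant k$, the conditional cumulant of order $b$ of $\varepsilon_{j,n}$ given $\mathcal G_{[j-n,j-1]}$ is $\sigma_n^2\kappa_b$.*
2. *If $R$ is not white, then $\kappa_b=0$ for $3\leqslant b\leqslant k$.*

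*Proof.* The $\kappa_b$ are invariant, so we may take $j=1$. If $\zeta$ has cumulants $c_i$ and $f$ is a polynomial, the relation between moments and cumulants reads
$$\mathrm E\,\zeta f(\zeta)=\sum_{i\geqslant0}\frac{c_{i+1}}{i!}\,\mathrm Ef^{(i)}(\zeta).$$
Let $Y=\varepsilon_{1,n}$. The difference $y=Y-\varepsilon_1$ is $\mathcal G_-$-measurable. We apply the relation given $\mathcal G_-$, with $\zeta=\varepsilon_1$ and $f(x)=(x+y)^{b-1}$, and then condition on $\mathcal G=\mathcal G_{[1-n,0]}$. This gives
$$\mathrm E_\eta[\varepsilon_1Y^{b-1}\mid\mathcal G]=\sum_{i=0}^{b-1}\binom{b-1}{i}\sigma^2\kappa_{i+1}\,\mathrm E_\eta[Y^{b-1-i}\mid\mathcal G].$$
By Lemma 3.2, $\mathrm E_\eta[\varepsilon_1\mid\mathcal G_{[1-n,1]}]=(\sigma^2/\sigma_n^2)Y$. So the left hand side equals $(\sigma^2/\sigma_n^2)\mathrm E_\eta[Y^b\mid\mathcal G]$. After multiplication by $\sigma_n^2/\sigma^2$, we have the recursion for the moments of a distribution with cumulants $\sigma_n^2\kappa_b$. This proves the first assertion.

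If $R$ is not white, let $q$ be the least positive lag with $\rho=R(q)\neq0$. Then $W_q=\rho W_0+\varepsilon_{q,q}$ and $\sigma_q^2=1-\rho^2$. By the first assertion, the joint moments of $W_0$ and $\varepsilon_{q,q}$ given $\mathcal I$ factorize up to order $k$, so their cumulants add:
$$\kappa_b=\rho^b\kappa_b+(1-\rho^2)\kappa_b.$$
Since $0<|\rho|<1$, we deduce $\kappa_b=0$ for $3\leqslant b\leqslant k$. ∎

**Proposition 3.1.** *Suppose Assumption 3.2 holds.*

1. *If $R$ is white, then $\mathrm E_\eta[X_1^b\mid\mathcal G_-]=\mathrm E_\eta[X_1^b\mid\mathcal I]$ for all $b$ and $\eta$.*
2. *If $R$ is not white, then for all $\eta$, given $\mathcal I$, the process $X$ is Gaussian with mean $\mu$ and autocovariance $VR$, where $V=\mathrm E_\eta[W_0^2\mid\mathcal I]$.*

*Proof.* Property $(C_1)$ holds by Lemma 3.2, with $\kappa_1=0$. Suppose $(C_k)$ holds. Let $J=[1-n,0]$, $K=[1-n,2]$, $Y_1=\varepsilon_{1,n}$, $Y_2=\varepsilon_{2,n+1}$, and
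$$D=Y_1-\frac{Y_2}{1-\alpha_{n+1}},\qquad S=Y_1+\frac{Y_2}{1+\alpha_{n+1}}.$$
By (3.1), $D$ is a contrast. By (3.2), $\lambda_nS=Z_K-Z_J$. Hence, for $t=(w_K-w_J)/\lambda_n$, both $D$ and $S+t\mu$ are linear functions of $X_K$ which do not depend on $\eta$.

We prove that
$$\mathrm E_\eta[DS^b\mid\mathcal G_J]=0,\qquad0\leqslant b\leqslant k-1.\tag{3.6}$$
For $k=1$ this is Lemma 3.2. For $k\geqslant2$, Lemma 3.3 shows that the moments of $(Y_1,Y_2)$ given $\mathcal G_J$ agree up to order $k$ with those of two independent variables. If $R$ is white, these variables may be taken identically distributed, and $D$ and $S$ are their difference and their sum. Then (3.6) holds by symmetry. Otherwise they may be taken centered Gaussian, with variances $\sigma_n^2\kappa_2$ and $\sigma_{n+1}^2\kappa_2$. By (3.1) the corresponding $D$ and $S$ are uncorrelated, hence independent, and (3.6) holds again.

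Let $h$ be a bounded function of $X_J$, and let $u=hD(S+t\mu)^{k-1}\in\mathcal P_K$. By (3.6), $\mathrm E_\eta[u\mid\mathcal G_J]=0$ for *all* $\eta$. Differentiating $\mathrm E_\eta u=0$ with (3.5), and using (3.6) once more, we gain one order:
$$0=\mathrm E_\eta uZ_K=\mathrm E_\eta uZ_J+\lambda_n\mathrm E_\eta uS=\lambda_n\mathrm E_\eta hDS^k.$$
We divide by $\lambda_n$, keep $h$ fixed and let $n\to\infty$. Since $\alpha_n\to0$ and $h$ is arbitrary,
$$\mathrm E_\eta\big[(\varepsilon_1-\varepsilon_2)(\varepsilon_1+\varepsilon_2)^k\,\big|\,\mathcal G_-\big]=0.$$
The polynomial is antisymmetric. By $(C_k)$, the conditional expectation of $\varepsilon_1^i\varepsilon_2^j$ is symmetric in $(i,j)$ for $i,j\leqslant k$. So the mixed terms cancel, and
$$\mathrm E_\eta[\varepsilon_1^{k+1}\mid\mathcal G_-]=\mathrm E_\eta[\varepsilon_2^{k+1}\mid\mathcal G_-].$$
By stationarity and the tower property, $\mathrm E_\eta[\varepsilon_j^{k+1}\mid\mathcal G_-]$ is the same for all $j\geqslant1$. By the ergodic theorem it equals $\mathrm E_\eta[\varepsilon_1^{k+1}\mid\mathcal I]$. This is $(C_{k+1})$.

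If $R$ is white, then $\varepsilon_1=X_1-\mu$ and the first assertion follows. Otherwise, since normal laws are determined by their moments, Lemma 3.3 shows that $\varepsilon_{j,n}$ has distribution $\mathcal N(0,\sigma_n^2V)$ given $\mathcal G_{[j-n,j-1]}$. Hence $\varepsilon_{1,0},\varepsilon_{2,1},\dots$ are independent and Gaussian given $\mathcal I$, and the second assertion follows. ∎

## 4. Efficient linear prediction

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, the following conditions are equivalent.*

1. *For all large $n$, there is an efficient linear predictor of $X_{n+1}$.*
2. *For all $n\geqslant1$, there is an efficient linear predictor of $X_{n+1}$.*
3. *The model is of type E or of type G.*

*When they hold, the efficient linear predictor is $p_n^R$. The model is of type E if $R$ is white, and of type G otherwise.*

*Proof.* Proposition 2.1 shows that condition 3 implies condition 2, which implies condition 1. Suppose condition 1 holds. We use the parameter $\eta$ of Section 3.

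*First case: $R$ is not white.* For $s\in\mathbb R$ and $\operatorname{Re}z>0$, let
$$\Phi_\eta(s,z)=\mathrm E_\eta e^{is\mu-zV}.$$
Take $J=[1,2]$, $t\in\mathbb R^2\setminus\{0\}$, $s=t'\mathbf 1$ and $z=t'R_Jt/2$. By Proposition 3.1,
$$\mathrm E_\eta e^{it'X_J}=\Phi_\eta(s,z),\qquad \mathrm E_\eta e^{it'X_J}Z_J=is\,\mathrm E_\eta Ve^{is\mu-zV}.$$
Hence (3.5) gives, for each $s$ and all large real $z$,
$$\Phi_\eta(s,z)=\Phi_0(s,z)-is\int_0^\eta\partial_z\Phi_u(s,z)\,du.\tag{4.1}$$
The functions $\Phi_\eta(s,\cdot)$ are holomorphic and bounded by $1$, and they are continuous in $\eta$ for large real $z$. By Vitali's theorem on holomorphic functions, $\Phi$ and $\partial_z\Phi$ are jointly continuous in $(\eta,z)$. So (4.1) extends to $\operatorname{Re}z>0$, and $\Phi$ is continuously differentiable in $(\eta,z)$. It follows that
$$\Phi_\eta(s,z+is\eta)=\mathrm E_\eta e^{is(\mu-\eta V)-zV}$$
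has derivative zero in $\eta$. Thus the distribution of $(\mu-\eta V,V)$ under $\mathrm P_\eta$ does not depend on $\eta$, and the model is of type G.

*Second case: $R$ is white.* Let $M_b=\mathrm E_\eta[X_0^b\mid\mathcal I]$ and $M=(M_b)_{b\geqslant1}$. Proposition 3.1 does not yet give conditional independence, because the moment sequence $M$ could be indeterminate. We shall obtain its determinacy together with its dependence on $\eta$.

Let $\hat M_b=N^{-1}\sum_{j=1}^NX_j^b$. By Proposition 3.1, the $X_j^b-M_b$ are martingale differences for the filtration $(\mathcal G_{(-\infty,j]})_j$. Since $Z=Z_{[1,N]}=\sum_{j=1}^N(X_j-M_1)$, we have
$$\mathrm E_\eta[Z\mid\mathcal I]=0,\qquad\mathrm E_\eta[(\hat M_b-M_b)Z\mid\mathcal I]=M_{b+1}-M_1M_b.$$
Moreover $\|Z\|_2=O(N^{1/2})$ and, by Burkholder's inequality, $\|\hat M_b-M_b\|_4=O(N^{-1/2})$, locally uniformly in $\eta$. Let $\phi$ be a smooth function of finitely many coordinates, bounded together with its first two derivatives. Taylor's formula at $M$ gives
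$$\mathrm E_\eta\phi(\hat M)Z=\sum_b\mathrm E_\eta\,\partial_b\phi(M)(M_{b+1}-M_1M_b)+O(N^{-1/2}).$$
We integrate (3.5) with $h=\phi(\hat M)$ and let $N\to\infty$. We obtain
$$\mathrm E_\eta\phi(M)-\mathrm E_0\phi(M)=\int_0^\eta\sum_b\mathrm E_t\,\partial_b\phi(M)(M_{b+1}-M_1M_b)\,dt.$$
By mollification this extends to bounded $C^1$ functions with bounded gradient. It also shows that the distribution of $M$ is weakly continuous in $\eta$.

Let $K\subset\eta(\Theta)$ be a compact interval with $0$ in its interior. Theorem B.1 applies, its integrability condition being ensured by condition 2 of Assumption 3.1. It provides a random continuous path $(\gamma(t),t\in K)$ such that $\gamma(t)$ has the distribution of $M$ under $\mathrm P_t$, and
$$\dot\gamma_b=\gamma_{b+1}-\gamma_1\gamma_b,\qquad b\geqslant1.\tag{4.2}$$
Put $\gamma_0=1$. Almost surely the Hankel matrices of $\gamma(t)$ are positive semidefinite for all rational $t$, hence for all $t$. By Hamburger's theorem, $\gamma(t)$ is then the moment sequence of some probability measure $F_t$.

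Fix such a path and let $\ell(t)=\exp\int_0^t\gamma_1$. By (4.2), $\ell$ is smooth and $\ell^{(b)}=\ell\gamma_b$. In particular all its even derivatives are nonnegative, and we can use Bernstein's classical argument for such functions. If $t\pm u\in K$, Taylor's formula with a remainder of even order gives
$$\ell(t+u)+\ell(t-u)\geqslant2\,\ell(t)\gamma_{2b}(t)\frac{u^{2b}}{(2b)!}.$$
Together with $\gamma_{2b+1}^2\leqslant\gamma_{2b}\gamma_{2b+2}$, this shows that $\ell$ is analytic in the interior of $K$. It also shows that, for interior $t$, the Laplace transform of $F_t$ is finite near $0$, so that $F_t$ is determined by its moments. For small $u$,
$$\int e^{ux}F_t(dx)=\frac{\ell(t+u)}{\ell(t)},\qquad\text{hence}\qquad\int x^be^{ux}F_t(dx)=\frac{\ell(t+u)}{\ell(t)}\gamma_b(t+u).$$
By determinacy, $\ell(t+u)F_{t+u}(dx)=\ell(t)e^{ux}F_t(dx)$. The measure $\ell(t)e^{-tx}F_t(dx)$ is therefore locally constant in $t$, and
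$$F_t(dx)=\frac{e^{tx}}{\ell(t)}F_0(dx)\tag{4.3}$$
for all $t$ in the interior of $K$.

Let $F$ be the conditional distribution of $X_0$ given $\mathcal I$ under $\mathrm P_\eta$. Since $K$ is arbitrary, we have proved that the Laplace transform of $F$ is almost surely finite near $0$. The conditional distribution of $X_J$ is then determined by its moments, which are $\prod_jM_{b_j}$ by Proposition 3.1. Hence the $X_j$ are i.i.d. with distribution $F$, given $\mathcal I$. By (4.3), the distribution of $F$ under $\mathrm P_\eta$ is that of its exponential tilt of parameter $\eta$ under $\mathrm P_0$. Exhausting $\eta(\Theta)$ by countably many intervals $K$, we see that the tilts are $\mathrm P_0$-almost surely all defined. The model is of type E. ∎

Assumption 3.2 is not needed in two important cases.

**Theorem 4.2.** *Suppose Assumption 3.1 holds.*

1. *The sample mean is an efficient predictor of $X_{n+1}$ for all large $n$ if and only if the model is of type E.*
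2. *Suppose $\mu=m(\theta)$, $\mathrm P_\theta$-a.s., for all $\theta$, as is the case for ergodic models. There is an efficient linear predictor for all large $n$ if and only if the model is of type E with nonrandom $F$, or of type G with nonrandom $(\xi,V)$.*

*Proof.* In both assertions, sufficiency follows from Proposition 2.1.

Suppose the sample mean is efficient. By (3.4), $n^{-1}\sum_{j=1}^nR(i-j)-R(n+1-i)$ does not depend on $i\in[1,n]$. The sum is unchanged when $i$ is replaced by $n+1-i$, so $R(i)=R(n+1-i)$. Averaging over large $n$ gives $R(i)=0$ for all $i\geqslant1$. Hence $R$ is white, Assumption 3.2 holds, and Theorem 4.1 applies.

For the second assertion, note that (3.5) was proved without Assumption 3.2. Let $\Psi(\eta)=\int_0^\eta\mathrm E_tX_0\,dt$. Let $h$ be a bounded function of $X_J$ which vanishes outside $\{|T_J|\leqslant C\}$. By (3.5), the functions $f_b(\eta)=e^{w_J\Psi(\eta)}\mathrm E_\eta hT_J^b$ satisfy $\dot f_b=f_{b+1}$, and they are $O(C^b)$ locally uniformly. Hence $f_0(\eta)=\mathrm E_0he^{\eta T_J}$. So the likelihood ratio of $X_J$ is $\exp\{\eta T_J-w_J\Psi(\eta)\}$, and $\Psi$ is the cumulant generating function of $X_0$ under $\mathrm P_0$.

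As usual for exponential families of processes (Küchler and Sørensen (1997)), the martingale property of likelihood ratios now gives independent increments. Under $\mathrm P_\eta$, the variable $T_{[1,n+1]}-T_{[1,n]}$ is independent of $X_{[1,n]}$, with cumulant generating function
$$u\mapsto\lambda_n^2\sigma_n^2\big(\Psi(\eta+u)-\Psi(\eta)\big).$$
Here we used $w_{[1,n+1]}-w_{[1,n]}=\lambda_n^2\sigma_n^2$, which follows from (3.2). If $R$ is white, the $X_j$ are therefore i.i.d. and the model is of type E. Otherwise take $q$ and $\rho$ as in Lemma 3.3, so that $\lambda_q=1/(1+\rho)$. The third cumulants in $W_{q+1}=\rho W_1+\varepsilon_{q+1,q}$ give
$$\Psi^{(3)}=\big(\rho^3+(1+\rho)(1-\rho^2)\big)\Psi^{(3)}=(1+\rho-\rho^2)\Psi^{(3)}.$$
Hence $\Psi$ is quadratic, the increments are Gaussian, and the model is of type G with constant $(\xi,V)$. ∎

Thus the ergodic solutions are ordinary exponential families. For general linear predictors in nonergodic models, Assumption 3.2 cannot be removed.

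**Proposition 4.1.** *There is a model which satisfies Assumption 3.1, has an efficient linear predictor for all $n$, and is neither of type E nor of type G.*

*Proof.* Let $Q_s$ be the distribution on $\mathbb Z$ with weights proportional to $e^{sk-k^2/2}$, and let $\tau(s)$ be its mean. Then $Q_{s+1}$ is the translate of $Q_s$ by $1$, and $\tau(s)-s$ is odd with period $1$. Let $U$ be uniform on $[0,1]$. Given $U$, let the $Y_j$ be independent with distributions $Q_{\theta+(-1)^jU}$, where $\theta\in\mathbb R$. We set
$$X_j=Y_{j-1}+Y_j.$$
Replacing $u$ by $u+1$ adds $(-1)^j$ to $Y_j$. So the distribution of $X$ given $U=u$ has period $1$ in $u$. The shift changes $u$ into $-u$, hence $X$ is stationary.

Let $\tilde Y_j=Y_j-\mathrm E_\theta[Y_j\mid U]$. These variables are uncorrelated, with variance $\int_0^1\dot\tau=1$. We have $m(\theta)=2\theta$ and $W_j=\tilde Y_{j-1}+\tilde Y_j$. Conditions 2 to 4 of Assumption 3.1 hold. The model is not of type E because $R(1)=1/2$. It is not of type G because $X_1-X_0$ is integer-valued and not almost surely zero.

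Let $\Sigma_0$ and $\Sigma_1$ be the sums of the $\tilde Y_j$ over the even and the odd $j\in[0,n]$. Proposition A.2, applied to $(U,Y_0,\dots,Y_n)$, gives condition 1 with
$$\dot L_{n,\theta}=\mathrm E_\theta[\Sigma_0+\Sigma_1\mid X_{[1,n]}].$$
For a bounded function $h$ of $X_{[1,n]}$,
$$\partial_u\mathrm E_\theta[h\mid U=u]=\mathrm E_\theta[h(\Sigma_0-\Sigma_1)\mid U=u].$$
Integrating over a period gives $\mathrm E_\theta h(\Sigma_0-\Sigma_1)=0$. Hence $\dot L_{n,\theta}=2\mathrm E_\theta[\Sigma_i\mid X_{[1,n]}]$ for both $i=0$ and $i=1$.

There are $N=\lceil n/2\rceil$ indices $j\in[0,n]$ with the same parity $i$ as $n+1$. For each of them, $Y_n+Y_j=X_n-X_{n-1}+\dots+X_{j+1}$ is observed. Let $p_n$ be the average of these $N$ variables. Then
$$p_n-\mathrm E_\theta[X_{n+1}\mid U,Y_0,\dots,Y_n]=\Sigma_i/N.$$
We deduce $p_n-g_n=\dot L_{n,\theta}/(2N)$. ∎

*Remark 4.1.* The condition $\dot m\neq0$ cannot be weakened to $I_n(\theta)>0$. Let the $X_j$ be i.i.d. $\mathcal N(\mu,V)$ given $(\mu,V)\in\mathbb R\times\{1,2\}$, and let $(\mu,V)$ have density
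$$\pi_\theta(\mu,V)=\tfrac12\varphi_V(\mu)\Big(1+\tfrac12(-1)^Ve^{1/(2V)}\cos(\mu/V-\theta)\Big),$$
where $\varphi_V$ is the density of $\mathcal N(0,V)$. Then $m=0$ and $\partial_\theta\pi_\theta=-V\partial_\mu\pi_\theta-\mu\pi_\theta$. An integration by parts gives $\dot L_{n,\theta}=n\bar X_n-(n+1)g_n$, so the shrinkage predictor $n\bar X_n/(n+1)$ is efficient. The information is positive because
$$\partial_\theta\mathrm E_\theta e^{itX_1}=\tfrac i4\big(e^{-2t^2}-e^{-t^2}\big)\sinh(t+i\theta).$$
A model of type E or G with positive information has a nonconstant mean, so this model is of neither type.

*Remark 4.2.* Nonlinear predictors allow other models. Suppose the $X_j$ are i.i.d. Bernoulli with known parameter $q\in(0,1)$ with probability $\theta$, and are all zero otherwise. Then $p_n=q\max_{1\leqslant j\leqslant n}X_j/(1-(1-q)^n)$ is efficient, since $p_n-g_n$ and $\dot L_{n,\theta}$ are centered functions of the same binary statistic. We do not classify such models. Nor do we know whether finitely many moments suffice in Theorem 4.1.

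## Appendix A: $\mathrm L^2$-differentiable families

A family $(\mathrm P_\theta)$ is $\mathrm L^2$-differentiable at $\theta$, with derivative $\dot L_\theta\in\mathrm L^2(\mathrm P_\theta)$, if $\mathrm P_{\theta+u}\ll\mathrm P_\theta$ for small $u$ and
$$\mathrm E_\theta\Big(\big(d\mathrm P_{\theta+u}/d\mathrm P_\theta\big)^{1/2}-1-\tfrac12u\dot L_\theta\Big)^2=o(u^2).$$

The first result is from Liese and Miescke (2008), Propositions 1.110 and 1.111.

**Proposition A.1.** *If the family is $\mathrm L^2$-differentiable at $\theta$ and $\mathrm E_th^2$ is bounded for $t$ near $\theta$, then $t\mapsto\mathrm E_th$ is differentiable at $\theta$, with derivative $\mathrm E_\theta h\dot L_\theta$.*

The second combines Lemma 7.6 of van der Vaart (1998) with the preservation of $\mathrm L^2$-differentiability under statistics (Bickel, Klaassen, Ritov and Wellner (1993), Appendix A.5).

**Proposition A.2.** *Let $(f_\theta)$ be positive densities with respect to a common measure. Suppose $\theta\mapsto f_\theta(\omega)$ is continuously differentiable for all $\omega$, and the Fisher information is finite and continuous. Then, for any statistic $X$, the distributions of $X$ form an $\mathrm L^2$-differentiable family with derivative $\mathrm E_\theta[\partial_\theta\log f_\theta\mid X]$.*

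## Appendix B: The superposition principle

The following result is Theorem 7.1 of Ambrosio and Trevisan (2014). The space $\mathbb R^{\mathbb N}$ carries the product topology.

**Theorem B.1.** *Let $K$ be a compact interval, $c:\mathbb R^{\mathbb N}\to\mathbb R^{\mathbb N}$ a Borel map, and $(\nu_t,t\in K)$ a weakly continuous family of probability measures on $\mathbb R^{\mathbb N}$. Suppose the following conditions hold.*

1. *For all $b$, $\int_K\int|c_b|\,d\nu_t\,dt<\infty$.*
2. *For all $s,t\in K$ and every bounded $C^1$ function $\phi$ of finitely many coordinates with bounded gradient,*
$$\int\phi\,d\nu_t-\int\phi\,d\nu_s=\int_s^t\!\!\int\sum_bc_b\,\partial_b\phi\,d\nu_u\,du.$$

*Then there is a random continuous path $(\gamma(t),t\in K)$ such that $\gamma(t)$ has distribution $\nu_t$ for all $t$. Almost surely, each coordinate $\gamma_b$ is absolutely continuous and satisfies $\dot\gamma_b=c_b(\gamma)$ almost everywhere.*
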